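# A counting proof of the Archimedean formulas for multivariate Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cousin and Di Bernardino computed their lower-orthant Value-at-Risk for vectors with an Archimedean copula, and their upper-orthant Value-at-Risk for vectors with an Archimedean survival copula. They deduced that both are non-decreasing in the risk level, and monotone in the parameter of the Gumbel, Clayton, Ali–Mikhail–Haq and Frank families. Their proof relies on the McNeil–Nešlehová representation, and through it on Williamson's theorem on multiply monotone functions. We give a short, self-contained proof which counts the ways of writing an integer as a sum of $d$ positive integers. It assumes continuous, integrable margins and no differentiability of the generator. It applies at every level at which the conditioning that defines the measures makes sense.

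## Introduction

An institution exposed to several dependent losses may need a capital figure for each of them. The multivariate quantiles of Embrechts and Puccetti (2006) take dependence into account, but they are entire level sets of a distribution or survival function. Cousin and Di Bernardino (2013) reduce each level set to one point, the conditional mean of the loss vector on that set. This gives the *lower-orthant* and *upper-orthant Value-at-Risk* (VaR).

Their main result concerns Archimedean copulas (survival copulas, for the upper-orthant measure). It is spread over several statements, which we number as in arXiv:1111.1349.

* **(A)** Each component of either measure is the expectation of an explicit function of one $\mathrm{Beta}(1,d-1)$ variable (their Corollaries 2.2 and 2.3).
* **(B)** In four classical families, with fixed margins, the lower-orthant VaR is non-increasing and the upper-orthant VaR is non-decreasing in the dependence parameter (their Corollary 2.4).
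* **(C)** Both measures are non-decreasing in the risk level (their Corollary 2.5).

The difficulty lies in finding the law of one coordinate on a level set. Cousin and Di Bernardino take it from Theorem 3.1 of McNeil and Nešlehová (2009), whose proof has three stages. The inverse generator is first shown to be $d$-monotone, which includes proving that it has $d-2$ derivatives. The integral representation of Williamson (1956) then produces a radial distribution. Finally, this distribution is used to build an $\ell_1$-norm symmetric vector with the required survival function. The exposition of Larsson (2008) follows the same route.

There are other approaches. Genest and Rivest (1993) treat the bivariate case. For a smooth generator one can differentiate $d$ times and work with a density, but the statements above do not assume such smoothness. Kasper *et al.* (2022) study level sets through Markov kernels, using the derivatives that $d$-monotonicity provides. For integral forms of (A), see Hürlimann (2014) and Yéo *et al.* (2026).

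In this paper the three stages are replaced by one count. We apply the generator to each coordinate and round up to a grid. The resulting integer vector is uniform given its sum, so the conditional probability we need is a ratio of two binomial coefficients. We then let the mesh tend to zero. Uniformity given the sum is a known property of discrete Schur-constant models (Castañer *et al.*, 2015), and is the finite-difference form of the density argument. We reprove it in one line. Our contribution is to use it to obtain (A) for every Archimedean copula, without any regularity theory for the generator.

Statements (B) and (C) then become pointwise inequalities. We include the verification for the four families, which the original proof of (B) asserts without details. Apart from Sklar's theorem and basic integration theory, no outside result is used.

Section 1 fixes notation and contains the count. Statement (A) is proved in Section 2.1, (B) in Section 2.4 and (C) in Section 2.5. For completeness, Sections 2.2 and 2.3 cover the comparison, invariance and marginal properties, which need no Archimedean assumption.

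## 1. Notation and preliminaries

### Margins and copulas

Throughout, $d\ge2$, and every loss vector $\mathbf X=(X_1,\dots,X_d)$ has **continuous marginal distribution functions $F_i$ and integrable components**. This is weaker than the regularity conditions of Cousin and Di Bernardino, which include a joint density. We write $F$ and $\overline F$ for the joint distribution and survival functions, and
$$Q_i(u)=\mathrm{VaR}_u(X_i)=\inf\{x:F_i(x)\ge u\},\qquad 0<u<1.$$

The variables $U_i=F_i(X_i)$ and $V_i=1-U_i$ are uniform on $(0,1)$. The distribution function of $\mathbf U$ is the copula $C$, and that of $\mathbf V$ is the survival copula $\overline C$. By the quantile transform and Sklar's theorem, almost surely,
$$X_i=Q_i(U_i)=Q_i(1-V_i),\qquad F(\mathbf X)=C(\mathbf U),\qquad \overline F(\mathbf X)=\overline C(\mathbf V).\tag{1}$$

### Archimedean copulas

A *generator* is a continuous, strictly decreasing function $\phi:[0,1]\to[0,\infty]$ with $\phi(1)=0$. Let $\psi$ be its inverse, extended by $0$ beyond $\phi(0)$. A copula $C$ is *Archimedean* with generator $\phi$ if
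$$C(\mathbf u)=\psi\big(\phi(u_1)+\dots+\phi(u_d)\big).$$
In that case the variables $Y_j=\phi(U_j)$ lie almost surely in $(0,\phi(0))$, and
$$\mathbb P(Y_1>y_1,\dots,Y_d>y_d)=\psi(y_1+\dots+y_d),\qquad y_1,\dots,y_d\ge0.\tag{2}$$
Indeed, if every $y_j<\phi(0)$, the left side is $C(\psi(y_1),\dots,\psi(y_d))$. Otherwise both sides vanish.

### The count

From now on, $S$ is a $\mathrm{Beta}(1,d-1)$ variable with values in $(0,1)$, independent of the other variables. Thus $\mathbb P(S>s)=(1-s)_+^{d-1}$ for $s\ge0$, where $x_+=\max(x,0)$.

**Proposition 1.1.** *Let $Y_1,\dots,Y_d$ be positive random variables satisfying (2), and let $R=Y_1+\dots+Y_d$. Then, for each $i$, the pair $(Y_i,R)$ has the same law as $(SR,R)$.*

*Proof.* Fix $t>0$ and an integer $n\ge1$. Put
$$\delta=t/n,\qquad N_j=\lceil Y_j/\delta\rceil,\qquad M=N_1+\dots+N_d.$$
Let $\mathbf k$ be a vector of $d$ positive integers with sum $m$. The event $\{\mathbf N=\mathbf k\}$ says that $(k_j-1)\delta<Y_j\le k_j\delta$ for all $j$. By (2) and inclusion–exclusion,
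$$\mathbb P(\mathbf N=\mathbf k)=\sum_{l=0}^d(-1)^l\binom dl\,\psi\big((m-d+l)\delta\big).$$
This depends only on $m$. So, given $M=m$, the $\binom{m-1}{d-1}$ possible vectors $\mathbf k$ are equally likely.

Now $Y_i>t$ exactly when $N_i>n$. Subtracting $n$ from $k_i$ shows that $\binom{m-n-1}{d-1}$ of the vectors have $k_i>n$ if $m-n\ge d$, and that none does otherwise. Taking the ratio,
$$\mathbb P(Y_i>t\mid M)=\prod_{l=1}^{d-1}\Big(1-\frac{n}{M-l}\Big)_+=\prod_{l=1}^{d-1}\Big(1-\frac{t}{\delta M-\delta l}\Big)_+ .$$

Multiply by $g(\delta M)$, with $g$ bounded and continuous, take expectations, and let $n\to\infty$. Since $|\delta M-R|\le d\delta\to0$, bounded convergence gives
$$\mathbb E\big[g(R)\mathbf 1_{\{Y_i>t\}}\big]=\mathbb E\big[g(R)(1-t/R)_+^{d-1}\big]=\mathbb E\big[g(R)\mathbf 1_{\{SR>t\}}\big].$$
As $g$ and $t$ are arbitrary, the two joint laws agree. $\square$

The proof allows $R$ to have atoms and $\phi(0)$ to be finite. Singular copulas and non-strict generators therefore need no separate treatment.

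## 2. The multivariate Value-at-Risk measures

A level set usually has probability zero. Like Cousin and Di Bernardino, we condition on it by passing to a limit.

**Definition 2.1.** For $\alpha\in(0,1)$, the lower-orthant and upper-orthant VaR of $\mathbf X$ have components
$$\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)=\lim_{h\downarrow0}\mathbb E\big[X_i\mid \alpha<F(\mathbf X)\le\alpha+h\big],$$
$$\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)=\lim_{h\downarrow0}\mathbb E\big[X_i\mid 1-\alpha<\overline F(\mathbf X)\le1-\alpha+h\big].$$

Each definition presupposes that its conditioning event has positive probability for every $h>0$. We then call $\alpha$ *admissible* for that measure.

### 2.1. The Archimedean case

Given a generator $\phi$ and a level $\alpha\in(0,1)$, set
$$W_\alpha=\psi\big(S\phi(\alpha)\big).$$
Equivalently, $W_\alpha$ is the point of $(\alpha,1)$ at which $\phi(W_\alpha)/\phi(\alpha)=S$.

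**Theorem 2.1.** *If $C$ is Archimedean with generator $\phi$, then at every admissible level the first limit in Definition 2.1 exists, and*
$$\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)=\mathbb E\big[Q_i(W_\alpha)\big].\tag{3}$$
*If $\overline C$ is Archimedean with generator $\phi$, then at every admissible level the second limit exists, and*
$$\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)=\mathbb E\big[Q_i(1-W_{1-\alpha})\big].\tag{4}$$
*The right sides are finite and continuous on all of $(0,1)$. They are versions of $\mathbb E[X_i\mid F(\mathbf X)=\alpha]$ and $\mathbb E[X_i\mid\overline F(\mathbf X)=1-\alpha]$ respectively.*

*Proof.* Let $Y_j=\phi(U_j)$ and $R=\sum_jY_j$. Let $q=Q_i\circ\psi$, a monotone function on $(0,\phi(0))$. By (1), $X_i=q(Y_i)$ and $F(\mathbf X)=\psi(R)$. Consider
$$\mu(r)=\mathbb E[q(Sr)]=\frac{d-1}{r}\int_0^r q(y)\Big(1-\frac yr\Big)^{d-2}dy .$$
Proposition 1.1 gives $\mathbb E|q(SR)|=\mathbb E|X_i|<\infty$, so this integral converges absolutely for some $r>0$. Hence $q$ is integrable near $0$. Being monotone, it is integrable on $(0,r)$ for every $r<\phi(0)$. By dominated convergence, $\mu$ is finite and continuous on $(0,\phi(0))$.

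Let $A=\{F(\mathbf X)\in B\}$ for a Borel set $B\subset(0,1)$. This event is determined by $R$, and on it $R=\phi(F(\mathbf X))$. By Proposition 1.1,
$$\mathbb E[X_i\mathbf 1_A]=\mathbb E[q(SR)\mathbf 1_A]=\mathbb E[\mu(R)\mathbf 1_A]=\mathbb E\big[(\mu\circ\phi)(F(\mathbf X))\,\mathbf 1_A\big].$$
So $\mu(\phi(\alpha))=\mathbb E[Q_i(W_\alpha)]$ is a continuous version of $\mathbb E[X_i\mid F(\mathbf X)=\alpha]$. For admissible $\alpha$ and $B=(\alpha,\alpha+h]$, the same identity shows that $\mathbb E[X_i\mid A]$ is an average of $\mu\circ\phi$ over $B$. Letting $h\downarrow0$ proves (3).

For (4), replace $\mathbf U$, $F$, $Q_i$ and $\alpha$ by $\mathbf V$, $\overline F$, $Q_i(1-\cdot)$ and $1-\alpha$. The function $q$ is still monotone, so the argument is unchanged. $\square$

**Remark 1.** At a level that is not admissible, we take (3) and (4) as the definition in the Archimedean case. This agrees with the value that Cousin and Di Bernardino give for the counter-monotonic copula. With this convention, Sections 2.4 and 2.5 hold for all $\alpha\in(0,1)$.

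### 2.2. Comparison with the univariate VaR

In this subsection and the next the copula is arbitrary. The statements apply whenever the limits of Definition 2.1 that they involve exist.

**Proposition 2.1.** *For each $i$,*
$$\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)\le\mathrm{VaR}_\alpha(X_i)\le\underline{\mathrm{VaR}}^i_\alpha(\mathbf X).$$
*Both are equalities if $\mathbf X$ is comonotonic and $Q_i$ is continuous at $\alpha$.*

*Proof.* If $F(\mathbf X)>\alpha$, then $F_i(X_i)>\alpha$, so $X_i\ge Q_i(\alpha)$. If $\overline F(\mathbf X)>1-\alpha$, then $F_i(X_i)<\alpha$, so $X_i\le Q_i(\alpha)$. Taking conditional means gives the inequalities.

In the comonotonic case, $F(\mathbf X)=U_i$ and $\overline F(\mathbf X)=1-U_i$. For small $h$, both conditioning events then force $Q_i(\alpha-h)\le X_i\le Q_i(\alpha+h)$. $\square$

This is essentially the original argument. It does not use the quasi-concavity of $F$ that is assumed there.

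### 2.3. Behavior under a change of margins

**Proposition 2.2.** *Let $\rho$ be either $\underline{\mathrm{VaR}}^i_\alpha$ or $\overline{\mathrm{VaR}}^i_\alpha$.*

1. *If $X_j^*=a_j+c_jX_j$ with $c_j>0$ for all $j$, then $\rho(\mathbf X^*)=a_i+c_i\,\rho(\mathbf X)$.*
2. *If $\mathbf X$ and $\mathbf X^*$ have the same copula and their $i$-th quantile functions satisfy $Q_i\le Q_i^*$, then $\rho(\mathbf X)\le\rho(\mathbf X^*)$. Equality holds if $Q_i=Q_i^*$.*

*Proof.* In both cases the two vectors can be built from the same $\mathbf U$. By (1), they then have the same conditioning events. The claims follow from linearity and monotonicity of the expectation. $\square$

### 2.4. Behavior under a change of dependence

The condition on generators below is the one identified by Cousin and Di Bernardino.

**Proposition 2.3.** *Let $\mathbf X$ and $\mathbf X^*$ be $d$-dimensional with the same $i$-th margin. Let $\phi$ and $\phi^*$ be generators such that $\phi^*/\phi$ is non-increasing on $(0,1)$.*

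* *If they generate the copulas of $\mathbf X$ and $\mathbf X^*$, then $\underline{\mathrm{VaR}}^i_\alpha(\mathbf X^*)\le\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)$.*
* *If they generate the survival copulas, then $\overline{\mathrm{VaR}}^i_\alpha(\mathbf X^*)\ge\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)$.*

*Proof.* Build $W_\alpha$ and $W_\alpha^*$ from the same $S$. Since $W_\alpha>\alpha$,
$$\frac{\phi^*(W_\alpha)}{\phi^*(\alpha)}\le\frac{\phi(W_\alpha)}{\phi(\alpha)}=S=\frac{\phi^*(W^*_\alpha)}{\phi^*(\alpha)}.$$
Hence $W_\alpha^*\le W_\alpha$ at every level. Insert this in (3) and (4). $\square$

The four families in (B) are listed below. When $d>2$, the parameter is further restricted to the values for which $\phi_\theta$ generates a $d$-dimensional copula.

| Family | Parameter | $\phi_\theta(u)$ | $g_\theta(u)=-\phi_\theta'(u)$ |
|---|---|---|---|
| Gumbel | $\theta\ge1$ | $(-\ln u)^\theta$ | $\theta(-\ln u)^{\theta-1}/u$ |
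| Clayton | $\theta\ge-1,\ \theta\ne0$ | $(u^{-\theta}-1)/\theta$ | $u^{-\theta-1}$ |
| Ali–Mikhail–Haq | $-1\le\theta<1$ | $\ln\dfrac{1-\theta+\theta u}{u}$ | $\dfrac{1-\theta}{u(1-\theta+\theta u)}$ |
| Frank | $\theta\ne0$ | $-\ln\dfrac{1-e^{-\theta u}}{1-e^{-\theta}}$ | $\dfrac{\theta}{e^{\theta u}-1}$ |

**Corollary 2.1.** *Fix the margins. If $C$ ranges over one of these families, then $\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)$ is non-increasing in $\theta$. If $\overline C$ does, then $\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)$ is non-decreasing in $\theta$.*

*Proof.* For a fixed positive weight, the weighted mean of a non-increasing function over an interval cannot increase when an endpoint moves to the right. Indeed, such a move either removes the largest values or adds smaller ones. We use this fact twice.

Let $\theta<\theta^*$. Up to positive constants, the four ratios $g_{\theta^*}/g_\theta$ are
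$$(-\ln u)^{\theta^*-\theta},\qquad u^{\theta-\theta^*},\qquad\frac{1-\theta+\theta u}{1-\theta^*+\theta^*u},\qquad\frac{\int_0^ue^{\theta v}\,dv}{\int_0^ue^{\theta^*v}\,dv}.$$
All are non-increasing on $(0,1)$. This is clear for the first two. The third has derivative $(\theta-\theta^*)/(1-\theta^*+\theta^*u)^2$. The fourth is the mean over $(0,u)$ of the decreasing function $e^{(\theta-\theta^*)v}$, with weight $e^{\theta^*v}$.

Next,
$$\frac{\phi_{\theta^*}(u)}{\phi_\theta(u)}=\frac{\int_u^1g_{\theta^*}(v)\,dv}{\int_u^1g_\theta(v)\,dv}$$
is the mean of $g_{\theta^*}/g_\theta$ over $(u,1)$, with weight $g_\theta$. It is therefore non-increasing in $u$, and Proposition 2.3 applies. $\square$

The idea of comparing Archimedean copulas through the ratio of the derivatives of their generators goes back to Genest and MacKay (1986).

### 2.5. Behavior under a change of risk level

**Corollary 2.2.** *If $C$ is Archimedean, then $\underline{\mathrm{VaR}}^i_\alpha(\mathbf X)$ is non-decreasing in $\alpha$. If $\overline C$ is Archimedean, the same is true of $\overline{\mathrm{VaR}}^i_\alpha(\mathbf X)$.*

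*Proof.* Both $\phi$ and $\psi$ are non-increasing. So, for each value of $S$, both $W_\alpha=\psi(S\phi(\alpha))$ and $1-W_{1-\alpha}$ are non-decreasing in $\alpha$. Apply (3) and (4). $\square$

## Conclusion and perspectives

Statements (A), (B) and (C) rest on one consequence of (2): grid cells whose indices have the same sum carry the same probability. Counting these cells gives the Beta law, and a single Beta variable then serves to compare all levels and generators.

The theory of $d$-monotone functions answers two further questions, namely which generators define a copula and what the law of $R$ is. Neither answer is needed here, because the copula is given and $R$ is fixed by the conditioning.

The count depends on (2). It therefore does not address monotonicity in the risk level for elliptical copulas, a question raised by Cousin and Di Bernardino.
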